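# Minimal Model Reasoning in Description Logics: Try It $k$ Points at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Concept satisfiability in minimal models is undecidable even in the description logic $\mathcal{EL}$. Pointwise minimization, which changes one domain element at a time, is a decidable approximation for TBoxes of modal depth one. It has been suggested that little more can be achieved. We determine when one can go further. Call a model *$k$-minimal* if no smaller model differs from it only at $k$ elements. For $\mathcal{ALCO}$ TBoxes of modal depth one, with no acyclicity assumption, we prove that satisfiability in $k$-minimal models is decidable for every finite $k$. It is in $\mathsf{N2Exp}$ even when $k$ is given in binary, and it is $\mathsf{N2Exp}$-hard in $\mathcal{EL}$ for each fixed $k\ge2$. We also delimit this result. For each $k\geq 2$, the problem becomes undecidable if $\mathcal{EL}$ is extended with inverse roles or restricted to finite models. If arbitrary finite changes are allowed, it is undecidable in $\mathcal{EL}$, and so is every semantics between this one and full minimality. For $\mathcal{ALC}$ with nested quantifiers, and for guarded tuple-generating dependencies of arity three, even pointwise minimization is undecidable.

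## 1 Introduction

Minimal models formalize the assumption that a fact holds only if something requires it. They underlie circumscription (McCarthy 1980) and much of logic programming. In *Description Logics (DLs)* and other decidable fragments of first-order logic, unary predicates can often be minimized without losing decidability. Minimizing roles is far more dangerous (Bonatti, Lutz, and Wolter 2009; Lutz and Manière 2024). Di Stefano, Manière, Ortiz, and Šimkus (2025) showed that when *all* predicates are minimized, concept satisfiability is undecidable even in $\mathcal{EL}$.

Two remedies are known. One is to require an acyclic TBox. The other is *pointwise* minimization, inspired by Lifschitz (1986), which discards a model only if it can be made smaller at a single element. Pointwise satisfiability is in $\mathsf{NExp}$ for $\mathcal{ALCIO}$ TBoxes of modal depth one (Di Stefano, Ortiz, and Šimkus 2023). However, it overlooks very simple circular justifications.

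**Example 1.** Suppose that a service fails whenever something it uses fails:
$$\exists\mathsf{uses}.\mathsf{Fails}\sqsubseteq\mathsf{Fails}.$$
Let the ABox be a $\mathsf{uses}$-cycle through $m\ge2$ services. No minimal model contains a failure. Yet the model in which all $m$ services fail is pointwise minimal. To discard it, we must change all $m$ elements together.

Di Stefano et al. (2025), who give the case $m=2$ of this example, conclude that pointwise minimization is probably close to the best one can hope for in DLs. They also ask whether it helps for *tuple-generating dependencies (TGDs)*. We address both points by allowing up to $k$ elements to change together. Every minimal model is $k$-minimal, so whatever holds in all $k$-minimal models holds in all minimal models. Example 1 shows that each increase of $k$ yields new conclusions. Our contributions are as follows.

- **Every finite level is decidable without inverse roles.** For $\mathcal{ALCO}$ TBoxes of modal depth one, satisfiability in $k$-minimal models is in $\mathsf{N2Exp}$ (nondeterministic doubly exponential time), with $k$ part of the input in binary. The bound is tight in $\mathcal{EL}$ for each fixed $k\ge2$. For fixed $k$, the data complexity is $\mathsf{NP}$-complete. For weakly acyclic $\mathcal{EL}$ TBoxes of depth one, an exponential $k$ gives exactly the minimal models.
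- **The bound on the number of elements is necessary.** In $\mathcal{EL}$, no decidable semantics keeps all finite minimal models and discards all models that can be made smaller at finitely many elements. This strengthens the undecidability theorem of Di Stefano et al. (2025).
- **With inverse roles, pointwise minimization is the last decidable level.** In $\mathcal{ELI}$, every $k\ge2$ is undecidable at depth one. The same holds in $\mathcal{EL}$ over finite models.
- **For guarded TGDs of arity three, no level is decidable.** The same holds for $\mathcal{ALC}$ with nested quantifiers.

| | $k=1$ | fixed $k\ge2$ | any finite change |
|---|---|---|---|
| $\mathcal{EL}$ to $\mathcal{ALCO}$, depth one | in $\mathsf{NExp}$ (known) | $\mathsf{N2Exp}$-complete | undecidable |
| $\mathcal{ELI}$ to $\mathcal{ALCIO}$, depth one | in $\mathsf{NExp}$ (known) | undecidable | undecidable |
| $\mathcal{ALC}$, any depth | undecidable | undecidable | undecidable |
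| guarded TGDs, arity three | undecidable | undecidable | undecidable |

The hierarchy is analogous to adding *loop formulas* of growing size to the completion of a logic program (Lin and Zhao 2004; Lee and Meng 2011). Its decidability is not evident. Minimization makes roles functional, and a test on two elements can already close a triangle, which usually suffices to enforce a grid. Our proof shows that outside a bounded neighbourhood of the ABox, every such test can be passed by supplying enough copies of predecessors. Separating scarce elements from those that can be copied goes back to the "kings" of two-variable logic (Grädel, Kolaitis, and Vardi 1997). Lutz, Manière, and Nolte (2023) use a similar separation for circumscription with varying roles.

## 2 Preliminaries

We use standard DL syntax and semantics (Baader et al. 2017). Concepts in $\mathcal{EL}$ are built from concept names and $\top$ using $\sqcap$ and $\exists r.C$. The logic $\mathcal{ALC}$ adds negation, with $\sqcup$ and $\forall$ as abbreviations. The letters $\mathcal I$ and $\mathcal O$ add inverse roles and nominals. A *knowledge base (KB)* $\mathcal K=(\mathcal T,\mathcal A)$ consists of a TBox of concept inclusions and an ABox of assertions $A(a)$ and $r(a,b)$. We write $\mathcal L^{d\le1}$ when the TBox has modal depth at most one, that is, no nested quantifiers. The depth of the goal concept is never restricted.

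Only the symbols of the input are interpreted, and we assume that each predicate of the ABox occurs in the TBox or the goal concept. We make the unique name assumption and identify individuals with the elements they denote. These elements are *named*, and $N$ is the set of them.

We view an interpretation as a domain together with a set of *facts*. A fact $r(x,y)$ is an *edge*, and makes $y$ a *successor* of $x$. We write $\mathcal J\subsetneq\mathcal I$ if $\mathcal J$ results from $\mathcal I$ by deleting at least one fact and keeping the domain.

**Definition 1.** Let $\mathcal I$ be a model of $\mathcal K$. A *pruning* of $\mathcal I$ is a model $\mathcal J\subsetneq\mathcal I$ of $\mathcal K$. A set $S$ of elements is a *scope* of the pruning if every deleted fact mentions an element of $S$. The model $\mathcal I$ is

- *minimal* if it has no pruning;
- *$\omega$-minimal* if it has no pruning with a finite scope;
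- *$k$-minimal*, for an integer $k\ge1$, if it has no pruning with a scope of size at most $k$.

The 1-minimal models are the pointwise minimal models of Di Stefano et al. (2025). The problem $k$-MinModSat asks whether a given concept has an instance in some $k$-minimal model of a given KB. The problems $\omega$-MinModSat and MinModSat are defined likewise.

The following lemma is used in all our lower bounds. A TBox is *positive* if it uses only concept names, $\top$, $\sqcap$, $\sqcup$ and existential restrictions, possibly on inverse roles.

**Lemma 1.** *Let $\mathcal I$ be a 1-minimal model of a KB with a positive TBox.*

1. *A predicate that occurs on no right-hand side is interpreted as asserted. If a concept name $A$ occurs on right-hand sides only as a top-level conjunct, then each non-asserted instance of $A$ satisfies the left-hand side of such an inclusion.*
2. *If a role $e$ is absent from the ABox and occurs on right-hand sides only in top-level conjuncts $\exists e.\top$ and $\exists e.A$, for one fixed $A$, then $e$ is functional.*
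3. *Suppose that $A$ occurs on right-hand sides only in inclusions $C\sqsubseteq\exists e.A$. For each non-asserted instance $u$ of $A$, there are such an inclusion and an instance of $C$ whose only $e$-successor in $A$ is $u$.*

*Proof.* Deleting one non-asserted fact must violate an inclusion. Left-hand sides can only shrink, so the fact was needed for a right-hand side. This gives (1) and (3). For (2), if an element has two $e$-edges, one of them can be deleted while keeping a successor, and keeping a successor in $A$ if there was one. ∎

**Tilings.** A *tiling system* consists of a finite set $\Theta$ of tiles, a tile $t_0$ and, for $i\in\{1,2\}$, a relation $H_i\subseteq\Theta^2$ and a set $B_i\subseteq\Theta$ of border tiles. We require that tiles related by $H_i$ agree on membership in $B_{3-i}$.

A *board* is a set $Z$ with a map $\tau:Z\to\Theta$, an element $z_0$ with $\tau(z_0)=t_0$, and partial maps $h_1,h_2$ on $Z$, such that:

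- $h_i(z)$ is defined iff $\tau(z)\notin B_i$, and then $(\tau(z),\tau(h_i(z)))\in H_i$;
- $h_1(h_2(z))=h_2(h_1(z))$ whenever $\tau(z)\notin B_1\cup B_2$.

Put $\epsilon_1=(1,0)$ and $\epsilon_2=(0,1)$. A *rectangle* is a board on $\{0,\dots,m_1-1\}\times\{0,\dots,m_2-1\}$ with $z_0=(0,0)$, in which $h_i(z)=z+\epsilon_i$ if this point is in the set, and $h_i(z)$ is undefined otherwise.

We use the standard encoding of computations by tiles (see, e.g., van Emde Boas 1997) in the following form.

**Fact 1.** *From a nondeterministic Turing machine $M$ and a word $w$, one can compute in polynomial time a tiling system such that:*

1. *if $M$ accepts $w$ in $s$ steps, there is a rectangle with sides $O(s+|w|)$;*
2. *if there is a board, then $M$ has an accepting or an infinite run on $w$.*

In this encoding, the bottom row spells the initial configuration, and each further row spells a successor of the row below. The head cannot enter the border column, and the border row fits only above an accepting configuration. For (2), the map $(i,j)\mapsto h_2^j(h_1^i(z_0))$ unfolds any board into a tiled rectangle whose sides may be infinite.

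Accepting and rejecting deterministic machines are recursively inseparable. To prove a problem undecidable, it therefore suffices to compute from a tiling system an instance that is positive *if* there is a rectangle, and *only if* there is a board.

## 3 Undecidability of $\omega$-MinModSat

The obvious response to Example 1 is to allow any finite change. We first show that this fails, as does every closer approximation of minimality.

**Theorem 1.** *Assign to each $\mathcal{EL}^{d\le1}$ KB any class of its models that contains all finite minimal models and only $\omega$-minimal models. Then it is undecidable whether a given $\mathcal{EL}$ concept has an instance in a model of the assigned class.*

Fix a tiling system. The first part of the KB generates cells and verifies their tiles. It has the assertions $\mathsf{Node}(a)$, $\mathsf{Root}(a)$ and $\mathsf V_t(o_t)$ for $t\in\Theta$, and the following inclusions for $i\in\{1,2\}$ and $t\in\Theta$:

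$$
\begin{aligned}
&(1)\quad \mathsf{Node}\sqsubseteq\exists h_1.\mathsf{Node}\sqcap\exists h_2.\mathsf{Node}\sqcap\exists\mathsf{tile}.\top,\qquad \exists\mathsf{tile}.\mathsf V_t\sqsubseteq\mathsf T_t\\
&(2)\quad \mathsf T_t\sqcap\exists h_i.(\mathsf{Ok}\sqcap\mathsf T_{t'})\sqsubseteq\mathsf{Ok}_i\qquad\text{if }t\notin B_i\text{ and }(t,t')\in H_i\\
&(3)\quad \mathsf T_t\sqsubseteq\mathsf{Ok}_i\qquad\text{if }t\in B_i\\
&(4)\quad \mathsf{Test}\sqcap\mathsf{Ok}_1\sqcap\mathsf{Ok}_2\sqsubseteq\mathsf{Ok}
\end{aligned}
$$

The goal concept is $\mathsf{Root}\sqcap\mathsf{Ok}\sqcap\mathsf T_{t_0}$.

The second part closes the squares by *flooding*. This is the saturation technique of Eiter and Gottlob (1995), which Di Stefano et al. (2025) adapted to $\mathcal{EL}$. Our version is arranged so that an open square yields a pruning with finite scope. For $i,j\in\{1,2\}$ and $t\in\Theta$, add the assertions $\mathsf Z_j(q_j)$ and $\mathsf Q_j(q_j)$, and the inclusions

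$$
\begin{aligned}
&(5)\quad \mathsf{Node}\sqsubseteq\exists\mathsf{hub}.\top\sqcap\exists s.\top,\qquad \mathsf{Node}\sqcap\exists\mathsf{hub}.\mathsf{Flood}\sqsubseteq\exists s.\mathsf Q_1\sqcap\exists s.\mathsf Q_2\\
&(6)\quad \exists s.\mathsf Z_j\sqsubseteq\mathsf P_j,\qquad\exists h_i.\mathsf P_j\sqsubseteq\mathsf P_{i,j},\qquad\exists h_2.\mathsf P_{1,j}\sqcap\exists h_1.\mathsf P_{2,j}\sqsubseteq\mathsf{Closed}\\
&(7)\quad \mathsf T_t\sqcap\mathsf{Closed}\sqcap\textstyle\bigsqcap_{i:\,t\notin B_i}\exists h_i.\mathsf{All}\sqsubseteq\mathsf{All}\\
&(8)\quad \mathsf{Root}\sqcap\mathsf{All}\sqsubseteq\mathsf{Flood},\qquad\mathsf P_1\sqcap\mathsf P_2\sqsubseteq\mathsf{Test}
\end{aligned}
$$

**Claim 1.** *If there is a rectangle, the goal has an instance in a finite minimal model.*

*Proof.* Take the cells of the rectangle as the instances of $\mathsf{Node}$, with $a=(0,0)$, and let $h_1,h_2$ wrap around to form a torus. Give each cell $z$ a $\mathsf{tile}$-edge to $o_{\tau(z)}$, a $\mathsf{hub}$-edge to $a$, and $s$-edges to $q_1$ and $q_2$. Add the ABox, and close under the inclusions whose right-hand side is a concept name. This yields a finite model $\mathcal I$.

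Let $\mathcal J\subseteq\mathcal I$ be a model. Starting from $a$, inclusions (1) and (5) force $\mathcal J$ to keep all $\mathsf{Node}$ facts, all $h_i$-, $\mathsf{tile}$- and $\mathsf{hub}$-edges, and at least one $s$-edge per cell. Since $h_1$ and $h_2$ commute, (6) forces $\mathsf{Closed}$ at every cell. By induction from the corner opposite to $a$, (7) forces $\mathsf{All}$ at every cell. Hence $\mathcal J$ contains $\mathsf{Flood}(a)$ and all $s$-edges, and so $\mathcal J=\mathcal I$. The same induction gives $\mathsf{Ok}$ at every cell, so $a$ satisfies the goal. ∎

**Claim 2.** *If the goal has an instance in an $\omega$-minimal model, there is a board.*

*Proof.* By Lemma 1, the instance is $a$, the roles $h_1,h_2,\mathsf{tile}$ are functional, and $\mathsf{Flood}$ holds at most at $a$. Each instance $z$ of $\mathsf{Ok}$ satisfies $\mathsf{Test}$ and exactly one $\mathsf T_t$; put $\tau(z)=t$. If $t\notin B_i$, then $h_i(z)$ exists, satisfies $\mathsf{Ok}$, and carries an $H_i$-compatible tile. Let $Z$ be the set of elements reachable from $a$ by such steps. It remains to show that the squares close.

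Suppose that $x\in Z$ has no border tile and that $u=h_1(h_2(x))$ differs from $w=h_2(h_1(x))$. Both $u$ and $w$ satisfy $\mathsf{Test}$, so both have $s$-edges to $q_1$ and $q_2$. Fix a path of the above steps from $a$ to $x$. Delete the following facts, where present:

- $s(u,q_1)$, $\mathsf P_1(u)$ and $\mathsf P_{1,1}(h_2(x))$;
- $s(w,q_2)$, $\mathsf P_2(w)$ and $\mathsf P_{2,2}(h_1(x))$;
- $\mathsf{Closed}(x)$, the $\mathsf{All}$ facts on the path, and $\mathsf{Flood}(a)$.

The inclusions (5) still hold, because $\mathsf{Flood}$ is now empty and each of $u,w$ keeps an $s$-edge. By functionality, (6) forces none of the deleted facts. Nor does (7), since $x$ lacks $\mathsf{Closed}$ and every earlier element of the path has a required successor that lacks $\mathsf{All}$. Finally, (8) holds because $a$ lacks $\mathsf{All}$. This is a pruning with finite scope, a contradiction. ∎

The two claims prove Theorem 1.

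## 4 Bounded Scopes Restore Decidability

The path in Claim 2 can be arbitrarily long. Our main result is that any bound on the scope restores decidability, even with disjunction, negation, nominals and cyclic inclusions.

**Theorem 2.** *$k$-MinModSat in $\mathcal{ALCO}^{d\le1}$ is in $\mathsf{N2Exp}$, where $k$ is part of the input and written in binary. For each fixed $k\ge2$, it is $\mathsf{N2Exp}$-hard already in $\mathcal{EL}^{d\le1}$.*

### 4.1 The Upper Bound

Fix an $\mathcal{ALCO}^{d\le1}$ KB $\mathcal K=(\mathcal T,\mathcal A)$, an $\mathcal{ALCO}$ concept $C$ and an integer $k\ge1$. Let $n$ be the total size of $\mathcal T$ and $C$. Let $d\le n$ be the number of subconcepts of $\mathcal T$ of the form $\exists r.D$. For a set $X$ of elements, $X^{+j}$ is the set of elements reachable from $X$ along at most $j$ edges.

The *star* of $x$ consists of $x$, its successors, the concept names and nominals of $\mathcal T$ and $C$ that they satisfy, and the edges leaving $x$. Since the depth is one, whether $x$ satisfies the inclusions of $\mathcal T$ depends only on its star. In particular, deleting edges that leave $x$ affects no other element.

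In a 1-minimal model, *each element has at most $d$ non-asserted outgoing edges*. Indeed, we could otherwise keep one witnessing edge for each true subconcept $\exists r.D$ of $\mathcal T$ and delete the other non-asserted edges. Consequently $|N^{+j}|\le|N|(d+1)^j$.

The *type* of an element is the set of subconcepts of $\mathcal T$ and $C$ that it satisfies. The *profile* of an unnamed element is its star, with each element labelled by its type, up to isomorphism. Let $p=2^{O(n^2)}$ bound the number of profiles with at most $d$ edges.

We will twice build an interpretation by assigning to each element a *source* in a given model. Named elements will be their own sources, and all other elements will have unnamed sources. Label each element by the type of its source. Suppose that the labelled star of each element is isomorphic to the labelled star of its source. Induction on concepts then shows that the labels are the actual types. So types and profiles are inherited from the sources, and $\mathcal T$ is satisfied. We call this the *copying principle*.

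**Definition 2.** A *certificate* is a finite model $\mathcal W$ of $\mathcal K$ with sets of elements $R\supseteq N$ and $E$, such that:

- **(C1)** $C$ has an instance, and each element has at most $d$ non-asserted outgoing edges;
- **(C2)** $E$ is disjoint from $R^{+1}$ and contains an element of every profile realized outside $R$;
- **(C3)** no pruning of $\mathcal W$ has a scope of size at most $k$ contained in $R^{+k}\cup E$.

The elements of $R$ will never be copied. By (C2), every other profile has a representative whose predecessors may all be copied. The model $\mathcal W$ itself need not be $k$-minimal.

**Lemma 2.** *If $C$ has an instance in a $k$-minimal model $\mathcal I$, there is a certificate with at most $b+(d+1)\,p\,(b+1)^d$ elements, where $b=|N|(d+1)^{p+k}+p$.*

*Proof.* The set of profiles realized outside $N^{+j}$ can only decrease as $j$ grows. So it is the same for $j$ and $j+1$, for some $j\le p$. Put $R=N^{+j}$. For each profile realized outside $R$, put into $E$ one element outside $R^{+1}$ with that profile. The set $X=R^{+k}\cup E$ has at most $b$ elements.

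Two elements outside $X$ have the same *kind* if some isomorphism between their labelled stars fixes all elements of $X$ in these stars and matches the other elements with elements outside $X$. There are at most $p(b+1)^d$ kinds.

The domain of $\mathcal W$ consists of $X$ and $d+1$ new elements of each kind. Elements of $X$ are their own sources. The source of a new element is a fixed element of $\mathcal I$ of its kind. Each element $w$ receives the concept names and outgoing edges of its source, as follows:

- loops remain loops;
- successors in $X$ are kept;
- the remaining successors are replaced by new elements of the same kinds, distinct from each other and from $w$.

The last step is possible because there are at most $d$ such successors. By the copying principle, $\mathcal W$ is a model of $\mathcal K$ with the same types as $\mathcal I$, and with the same profiles outside $R$. The sets $R^{+1}$ and $R^{+k}$ are unchanged. This gives (C1) and (C2).

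Suppose that $\mathcal W'$ is a pruning with a scope $S\subseteq X$ of size at most $k$. Assign a *twin* in $\mathcal W$ to each element of $\mathcal I$. An element of $X$ is its own twin. Any other element is twinned with a new element of its kind, chosen to be one that loses an outgoing edge in $\mathcal W'$ if there is such an element.

Let each element of $\mathcal I$ lose the concept names and outgoing edges that correspond to those lost by its twin. Only elements of $X$ lose concept names. Thus every resulting star is isomorphic to a star of $\mathcal W'$, and the ABox is preserved. At least one fact is deleted, and every deleted fact mentions an element of $S$. This contradicts $k$-minimality, and proves (C3). ∎

**Lemma 3.** *If there is a certificate $(\mathcal W,R,E)$, then $C$ has an instance in a $k$-minimal model $\mathcal U$. Moreover, every profile realized outside $R$ in $\mathcal W$ is realized infinitely often in $\mathcal U$.*

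*Proof.* Call $\Gamma=R^{+k}$ the *core*. The model $\mathcal U$ consists of the core, whose elements are their own sources, and of *new* elements.

**Copies.** Let $x$ be an element of $\mathcal W$ outside $R$. Let $f$ be an injective, label-preserving partial map from $\mathcal W$ to elements already built, which is the identity on $R$ and undefined on $x$. To *copy $x$ over $f$*, create a new element with source $x$. Give it the concept names and loops of $x$. For each successor $z\ne x$ of $x$, reproduce the edges from $x$ to $z$ as follows. If $f(z)$ is defined, let them end in $f(z)$. Otherwise, let them end in a further copy of $z$ over $\mathrm{id}_R$, made recursively; we call it a *private successor*.

**The model.** Start with the restriction of $\mathcal W$ to $\Gamma$, and carry out the following in countably many stages.

1. For each $c\in\Gamma$ and each successor $z\notin\Gamma$ of $c$, copy $z$ over $\mathrm{id}_R$. Connect $c$ to this copy as it was connected to $z$.
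2. For each $F\subseteq\Gamma$ with $|F|\le k$ and each $x\notin R\cup F$, make infinitely many copies of $x$ over $\mathrm{id}_{R\cup F}$. These are the *$x$-guards of $F$*.
3. For each new element $y$, fix $\hat y\in E$ with the same profile as the source of $y$. For each predecessor $x\neq\hat y$ of $\hat y$ in $\mathcal W$, make infinitely many copies of $x$ over $\mathrm{id}_R\cup\{\hat y\mapsto y\}$. These are the *$x$-guards of $y$*.

In step 3 we have $x\notin R$, by (C2). By the copying principle, $\mathcal U$ is a model of $\mathcal K$. Step 2 with $F=\emptyset$ copies each element outside $R$ infinitely often. So $C$ has an instance, and the last assertion of the lemma holds. For $j\le k$, the set $R^{+j}$ is the same in $\mathcal U$ and $\mathcal W$.

We need two further properties.

**(P1)** *For any finite set $S$, each of the above infinite families of guards contains a guard such that neither it nor any of its private successors is in $S$.* We call such a guard *untouched*. It exists because different guards have different private successors.

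**(P2)** *Every directed cycle that avoids $R$ and has at least two elements lies in $\Gamma$.* Link each new element to its private successors and to its guards. This gives a forest. Every edge between distinct new elements follows a link, and the edges along one link all have the same direction. Hence no tree contains a cycle with at least two elements. If the root of a tree was made in step 1, all edges leaving the tree end in $R$. If it was made in step 2, no edge enters the tree. So a cycle avoiding $R$ cannot both enter and leave a tree, which proves (P2).

**Selecting part of a pruning.** Suppose that $\mathcal J$ is a pruning of $\mathcal U$ with a scope $S$ of size at most $k$. Let $D\subseteq S$ be the set of elements that lose a concept name. If there is none, choose an element $u$ that loses an outgoing edge, and restore the deleted edges leaving all other elements. The result is still a pruning, and we continue with it and with $D=S=\{u\}$.

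In both cases $D$ is nonempty, concept names change only in $D$, and each element of $D$ loses a concept name or an outgoing edge. Choose a nonempty $F\subseteq D$ as follows.

- If $D$ meets $R^{+1}$, let $F$ consist of the elements reachable from $D\cap R^{+1}$ by paths inside $D$. Since $|D|\le k$, we have $F\subseteq\Gamma$.
- Otherwise, let $F$ be a sink strongly connected component of the graph that $\mathcal U$ induces on $D$. By (P2), either $F\subseteq\Gamma$, or $F$ consists of a single new element.

The choice ensures the following:

$(*)$ If an element of $D$ belongs to $R$, or is a successor of an element of $R\cup F$, then it belongs to $F$.

We transfer the changes on $F$ to a pruning $\mathcal W'$ of $\mathcal W$ that contradicts (C3).

**Case 1: $F\subseteq\Gamma$.** Assign a twin in $\mathcal U$ to each element $x$ of $\mathcal W$. If $x\in R\cup F$, the twin is $x$. Otherwise it is an untouched $x$-guard of $F$. The construction gives an isomorphism from the star of $x$ to the star of its twin that fixes the elements of $R\cup F$. By $(*)$ and the choice of the guards, it maps an element into $D$ exactly when that element is in $F$.

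In $\mathcal W'$, let the elements of $F$ lose the concept names that they lose in $\mathcal J$. Let every element lose the outgoing edges corresponding to those lost by its twin. Every star of $\mathcal W'$ is then isomorphic to a star of $\mathcal J$. The facts within $R$ are those of $\mathcal J$, so the ABox holds. Some fact is deleted because $F\ne\emptyset$. Thus $\mathcal W'$ is a pruning.

The set $S\cap(F\cup R^{+1})$ is a scope of $\mathcal W'$. It contains $F$. An edge lost by an element of $R$ has both ends in $R^{+1}$ and one end in $S$. An edge lost by an untouched guard ends in $S\cap(R\cup F)$. This scope has at most $k$ elements and lies in $\Gamma$, contradicting (C3).

**Case 2: $F=\{y\}$ for a new element $y$.** Here $D\cap R=\emptyset$, and no successor of $y$ other than $y$ is in $D$. Twin $\hat y$ with $y$, which has the same profile. Twin each predecessor $x\ne\hat y$ of $\hat y$ with an untouched $x$-guard of $y$.

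In $\mathcal W'$, let $\hat y$ lose the concept names lost by $y$. Let each twinned element lose the outgoing edges corresponding to those lost by its twin. The only element of $D$ in the star of any twin is $y$, and it corresponds to $\hat y$. So the stars of the twinned elements become isomorphic to stars of $\mathcal J$. All other stars are unchanged. The ABox is preserved, since no twinned element is named.

Thus $\mathcal W'$ is a pruning. An untouched guard loses only edges ending in $y$ or in $S\cap R$. Hence $\{\hat y\}\cup(S\cap R)$ is a scope. It has at most $k$ elements because $y\in S\setminus R$. This again contradicts (C3). ∎

*Proof of the upper bound in Theorem 2.* Guess a structure and sets $R,E$ within the size bound of Lemma 2. This bound is doubly exponential in the input, also for binary $k$. Modelhood, (C1) and (C2) are checked directly.

For (C3), enumerate the possible scopes $S$ and, for each, the at most $2^{nk}$ ways of deleting concept names in $S$. Once these are fixed, the elements can choose their outgoing edges *independently*. Each element tries the at most $2^d$ sets of its non-asserted outgoing edges that have an end in $S$. A pruning exists iff every element can delete such a set and satisfy $\mathcal T$, with at least one fact deleted overall.

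For a structure with $m$ elements, this takes time $(m+1)^{k}\,2^{nk+d}$ times a polynomial in $m$ and the input size. This is doubly exponential. Lemmas 2 and 3 give correctness. ∎

The theorem also covers inclusions $\exists r^-.A\sqsubseteq B$, which have the same models as $A\sqsubseteq\forall r.B$.

### 4.2 The Lower Bound

Fix $k\ge2$ and a tiling system. We construct a KB that enforces a board whenever a certain concept has finitely many instances, and then enforce this finiteness with a counter. The first part will be reused in Section 5.

**Anchors.** We need concept names all of whose instances satisfy a prescribed condition. To *anchor* a concept name $A$ to a concept $D$, we add
$$D\sqsubseteq\mathsf{Cond},\qquad\exists e.\mathsf{Cond}\sqsubseteq\mathsf{Seen},\qquad\mathsf{Seen}\sqsubseteq\exists e.A,\qquad\mathsf{Ring}\sqsubseteq\exists\mathsf{next}.\mathsf{Ring}\sqcap\exists e.\top.$$
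The auxiliary predicates are fresh for each anchor. The name $A$ occurs on no other right-hand side and in no assertion.

A *ring* for an element $x$ is a set of $k+1$ extra elements in $\mathsf{Ring}$ and $\mathsf{Seen}$. Their only edges are a $\mathsf{next}$-cycle through them and one $e$-edge from each of them to $x$.

**Claim 3.** *Let the TBox be positive, and let $A$ be anchored to $D$.*

1. *In a 1-minimal model, every instance of $A$ satisfies $D$.*
2. *If $x$ has a ring, any pruning with a scope of size at most $k$ keeps $A(x)$, the edges of the ring and its $\mathsf{Ring}$ facts. If $x$ still satisfies $D$, the pruning also keeps $\mathsf{Cond}(x)$ and the $\mathsf{Seen}$ facts of the ring.*

*Proof.* For (1), apply Lemma 1. An instance $x$ of $A$ has an $e$-predecessor in $\mathsf{Seen}$. This predecessor has an $e$-successor in $\mathsf{Cond}$, which is $x$ because $e$ is functional. So $x$ satisfies $D$.

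For (2), some element of the ring is outside the scope and keeps $\mathsf{Ring}$ and $\mathsf{Seen}$. The last inclusion then preserves all $\mathsf{Ring}$ facts and edges of the ring, and the third preserves $A(x)$. The first two give the final statement. ∎

**Closing triangles.** We colour the grid by $\mathbb Z_2^2$, and put $\delta=\epsilon_1+\epsilon_2$. For each colour $c$ and tile $t$, assert $\mathsf V_{c,t}(o_{c,t})$. For colours $c\ne c'$, tiles $t,t'$ and $i\in\{1,2\}$, add

$$
\begin{aligned}
&(9)\quad\ \ \mathsf A_{c,t}\sqsubseteq\mathsf G_c\sqcap\exists\mathsf{sort}.\top,\qquad \mathsf A_{c+\epsilon_i,t'}\sqsubseteq\mathsf{Fit}_{c,t,i}\quad\text{if }(t,t')\in H_i\\
&(10)\quad \mathsf G_c\sqsubseteq\exists r.\mathsf L_{c,c'}\\
&(11)\quad \mathsf G_c\sqsubseteq\exists r.\mathsf M_{c,i}\\
&(12)\quad \mathsf G_{c+\epsilon_i}\sqcap\mathsf M_{c,i}\sqsubseteq\exists r.\mathsf M_{c,i}\\
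&(13)\quad \mathsf G_{c+\epsilon_i}\sqcap\exists r.(\mathsf G_{c+\delta}\sqcap\mathsf M_{c,i})\sqsubseteq\mathsf M_{c,i}
\end{aligned}
$$

Anchor each $\mathsf A_{c,t}$ to
$$D_{c,t}=\exists\mathsf{sort}.\mathsf V_{c,t}\ \sqcap\ \bigsqcap_{c'\ne c}\mathsf L_{c',c}\ \sqcap\ \bigsqcap_{i}\big(\mathsf M_{c+\epsilon_i,i}\sqcap\mathsf M_{c+\delta,i}\big)\ \sqcap\bigsqcap_{i:\,t\notin B_i}\exists r.\mathsf{Fit}_{c,t,i}.$$
Call this $\mathcal{EL}^{d\le1}$ KB $\mathcal K_\triangle$. The goal concept is $\mathsf A_{(0,0),t_0}$.

Consider a 1-minimal model, and write concept names for their extensions. Lemma 1 and Claim 3 show that the sets $\mathsf A_{c,t}$ are pairwise disjoint, and that
$$\mathsf G_c=\bigcup_t\mathsf A_{c,t},\qquad\mathsf G_{c'}\subseteq\mathsf L_{c,c'},\qquad\mathsf G_{c+\epsilon_i}\cup\mathsf G_{c+\delta}\subseteq\mathsf M_{c,i}.$$
By Lemma 1(3), each $u\in\mathsf G_{c'}$ has an $r$-predecessor $f_{c,c'}(u)\in\mathsf G_c$ whose only $r$-successor in $\mathsf G_{c'}$ is $u$. The maps $f_{c,c'}:\mathsf G_{c'}\to\mathsf G_c$ are injective. Call the model *matched* if they are all surjective. In that case, $r$ restricts to a bijection from $\mathsf G_c$ to $\mathsf G_{c'}$ for all $c\ne c'$.

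If all $\mathsf G_c$ are finite, the injections show that they have the same size, and so the model is matched.

**Claim 4.** *If the goal has an instance in a matched 2-minimal model, there is a board.*

*Proof.* For $x\in\mathsf A_{c,t}$, put $\tau(x)=t$. Let $h_i(x)$ and $g(x)$ be the $r$-successors of $x$ in $\mathsf G_{c+\epsilon_i}$ and $\mathsf G_{c+\delta}$, respectively. If $t\notin B_i$, the conjunct $\exists r.\mathsf{Fit}_{c,t,i}$ makes the tiles of $x$ and $h_i(x)$ compatible. It suffices to prove that $h_{3-i}(h_i(x))=g(x)$ for both $i$.

Let $u=h_i(x)$ and $w=h_{3-i}(u)$. Delete $\mathsf M_{c,i}(u)$ and $\mathsf M_{c,i}(w)$. Inclusion (12) still holds: any element of $\mathsf G_{c+\epsilon_i}$ other than $u$ has an $r$-successor in $\mathsf G_{c+\delta}$ other than $w$. Inclusion (13) still holds, because $w$ is the only $r$-successor of $u$ in $\mathsf G_{c+\delta}$.

By 2-minimality, (11) must therefore fail at some $x'\in\mathsf G_c$. Both $h_i(x')$ and $g(x')$ were in $\mathsf M_{c,i}$, so $h_i(x')=u$ and $g(x')=w$. Since $h_i$ is injective, $x'=x$. ∎

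**Claim 5.** *If there is a rectangle, the goal has an instance in a finite $k$-minimal model of $\mathcal K_\triangle$.*

*Proof.* Repeat the rectangle twice in each direction and wrap it into a torus. A point $z$ has colour $c=z\bmod2$ and a tile $t$. Put $z$ into $\mathsf A_{c,t}$ and give it a ring for that anchor. Give it a $\mathsf{sort}$-edge to $o_{c,t}$, and $r$-edges to $z+\epsilon_1$, $z+\epsilon_2$ and $z+\delta$.

Add the ABox and the facts required by (9). Put $\mathsf L_{c,c'}=\mathsf G_{c'}$ and $\mathsf M_{c,i}=\mathsf G_{c+\epsilon_i}\cup\mathsf G_{c+\delta}$. Now $D_{c,t}$ has the same extension as $\mathsf A_{c,t}$, and we give this extension to the corresponding $\mathsf{Cond}$. The result is a model.

Suppose it has a pruning with a scope of size at most $k$. By Claim 3, all $\mathsf A_{c,t}$ facts remain. Then (9) and (10) preserve the $\mathsf G$, $\mathsf{Fit}$ and $\mathsf L$ facts, and all $\mathsf{sort}$- and $r$-edges. For $z$ of colour $c$, (11) preserves $\mathsf M_{c,i}$ at one of $z+\epsilon_i$ and $z+\delta$. By (12) and (13), it remains at both. So all conditions $D_{c,t}$ remain true, and Claim 3 preserves the other facts. Nothing was deleted, a contradiction. ∎

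We will extend $\mathcal K_\triangle$ by adding conjuncts to the $D_{c,t}$, together with assertions and inclusions that assert or derive only fresh predicates. Claim 4 and the observations before it remain valid for such extensions.

*Proof of the lower bound in Theorem 2.* Take a nondeterministic machine for an $\mathsf{N2Exp}$-complete language, all of whose runs halt in doubly exponential time, and apply Fact 1 to an input $w$. Choose $m$ polynomial in $|w|$ so that, if $w$ is accepted, the torus of Claim 5 can be taken to have fewer than $2^{2^m}$ points.

Add a conjunct $\mathsf{Fin}$ to every $D_{c,t}$. Assert $\mathsf{Fin}(a)$, $\mathsf Z_0(q_0)$ and $\mathsf Z_1(q_1)$. For all colours $c$, positions $0\le i<m$, bits $j\in\{0,1\}$ and roles $\ell\in\{\ell_1,\ell_2\}$, add

$$
\begin{gathered}
\mathsf G_c\sqsubseteq\exists b_i.\top\sqcap\exists\ell.\top,\qquad\exists b_i.\mathsf Z_j\sqsubseteq\mathsf X_{i,j},\qquad\mathsf X_{i,j}\sqcap\exists\ell.\mathsf X_{i,j}\sqsubseteq\mathsf{Eq}_{\ell,i},\\
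\mathsf{Fin}\sqcap\mathsf X_{i,0}\sqcap\exists\ell.\mathsf X_{i,1}\sqcap\textstyle\bigsqcap_{i<i'<m}\mathsf{Eq}_{\ell,i'}\sqsubseteq\exists\ell.\mathsf{Fin}.
\end{gathered}
$$

Suppose that the goal has an instance in a $k$-minimal model. The new roles are functional, so $\mathsf X_{i,0}$ and $\mathsf X_{i,1}$ are disjoint. Give each element $x$ the value $\sum_{i:\,x\in\mathsf X_{i,1}}2^i$. By Lemma 1, each instance of $\mathsf{Fin}$ other than $a$ has an $\ell_1$- or $\ell_2$-predecessor in $\mathsf{Fin}$ with a smaller value. It is therefore reachable from $a$ in fewer than $2^m$ steps along two functional roles. Hence $\mathsf{Fin}$ is finite, and so are its subsets $\mathsf G_c$. The model is matched. Claim 4 gives a board, and so $w$ is accepted.

Conversely, suppose that $w$ is accepted. Take the model of Claim 5 with $a$ as its origin, and put all torus points into $\mathsf{Fin}$. Use $\ell_1,\ell_2$ to arrange them in a binary tree with root $a$ and depth less than $2^m$. Edges to missing children go to $a$. Write the depth of each point in binary using $b_i$-edges to $q_0,q_1$, and add the required $\mathsf X$ and $\mathsf{Eq}$ facts.

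A pruning that keeps the $\mathsf G_c$ facts keeps all the new edges and all $\mathsf X$ and $\mathsf{Eq}$ facts. By induction on depth, it also keeps $\mathsf{Fin}$. The proof of Claim 5 now shows that the model is $k$-minimal. ∎

**Data Complexity.** When only the ABox varies, the certificates are small.

**Theorem 3.** *For a fixed $k\ge1$, a fixed $\mathcal{ALCO}^{d\le1}$ TBox and a fixed $\mathcal{ALCO}$ goal concept, $k$-MinModSat is in $\mathsf{NP}$. There are an $\mathcal{EL}^{d\le1}$ TBox and an $\mathcal{EL}$ concept for which it is $\mathsf{NP}$-hard for every $k\ge1$.*

*Proof.* Now $n,d,p,k$ are constants, so certificates have polynomial size and are checked in polynomial time.

For hardness, take the following inclusions for $j\in\{0,1\}$:
$$\mathsf{Var}\sqsubseteq\exists\mathsf{val}.\top,\qquad\exists\mathsf{val}.\mathsf Z_j\sqsubseteq\mathsf P_j,\qquad\exists\mathsf{lit}_j.\mathsf P_j\sqcap\exists\mathsf{next}.\mathsf{Sat}\sqsubseteq\mathsf{Sat}.$$
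Given propositional clauses $c_1,\dots,c_m$, assert $\mathsf Z_j(q_j)$, $\mathsf{First}(c_1)$, $\mathsf{Sat}(c_{m+1})$, $\mathsf{next}(c_i,c_{i+1})$ for $1\le i\le m$, and $\mathsf{Var}(x)$ for each variable $x$. Assert $\mathsf{lit}_j(c_i,x)$ if giving $x$ the value $j$ satisfies $c_i$.

A satisfying assignment, written with $\mathsf{val}$-edges, extends to a minimal model in which $\mathsf{First}\sqcap\mathsf{Sat}$ has an instance. Conversely, in a 1-minimal model with such an instance, Lemma 1 shows that $\mathsf{val}$ is functional and makes a literal of every clause true. ∎

### 4.3 When the Approximation Is Exact

Call an element *busy* if it satisfies a concept name or has an outgoing edge. The busy elements form a scope of every pruning. Hence a $k$-minimal model with at most $k$ busy elements is minimal.

The *dependency graph* of an $\mathcal{EL}$ TBox has an arc from each predicate on the left of an inclusion to each predicate on its right. The arc is *special* if the latter occurs in an existential restriction on the right, as its role or in its filler. The TBox is *weakly acyclic* if no cycle contains a special arc and no left-hand side is equivalent to $\top$ (cf. Di Stefano et al. 2025).

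**Proposition 1.** *For a weakly acyclic $\mathcal{EL}^{d\le1}$ KB and any positive $k\ge|N|(d+1)^n$, the $k$-minimal models are exactly the minimal models.*

*Proof.* The *rank* of a predicate is the largest number of special arcs on a path ending in it. It is at most $n$. We show by induction on $i$ that, in a 1-minimal model, facts of rank $i$ mention only elements of $N^{+i}$. This bounds the number of busy elements as required.

By induction, a left-hand side whose predicates all have rank less than $i$ holds only within $N^{+(i-1)}$. For $i=0$ there is no such left-hand side. A non-asserted edge of rank $i$ is needed for an inclusion with such a left-hand side, so both its ends are in $N^{+i}$.

Now let $x\notin N^{+i}$, and delete from $x$ all concept names of rank at most $i$. Then $x$ satisfies no left-hand side whose predicates have rank at most $i$, so no deleted name is required as a top-level conjunct. An inclusion with a deleted name in a filler on its right applies only within $N^{+(i-1)}$, and $x$ is not a successor of that set. We still have a model, so nothing was deleted. ∎

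Certificates also give a decidable semantic replacement for acyclicity, under which exact minimal model reasoning is decidable.

**Proposition 2.** *Given an $\mathcal{ALCO}^{d\le1}$ KB and $k\ge1$, it is decidable whether all $k$-minimal models have finitely many facts. If they do, each has at most $|N|(d+1)^p$ busy elements. MinModSat is decidable for such KBs, given $k$.*

*Proof.* Take $C=\top$. Being busy is determined by the profile. If a $k$-minimal model has a busy element outside $N^{+p}$, the certificate built in Lemma 2 has a busy element outside $R$. Any certificate with such an element yields, by Lemma 3, a $k$-minimal model with infinitely many facts. Such a model in turn has a busy element outside the finite set $N^{+p}$. The three conditions are thus equivalent, and we can search for the certificate within the bound of Lemma 2. If there is none, minimality coincides with $k'$-minimality for $k'=\max(k,|N|(d+1)^p)$, and Theorem 2 applies. ∎

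## 5 $k$-Minimal Models in Related Formalisms

Lemma 3 adds predecessors freely, builds an infinite model, and relies on each constraint seeing only a star. We now show that decidability is lost when any of these three features is removed.

### 5.1 Inverse Roles and Finite Models

**Theorem 4.** *For each fixed $k\ge2$, the following problems are undecidable:*

1. *$k$-MinModSat in $\mathcal{ELI}^{d\le1}$;*
2. *concept satisfiability in finite $k$-minimal models of $\mathcal{EL}^{d\le1}$ KBs.*

*Proof.* Every finite 1-minimal model of $\mathcal K_\triangle$ is matched. So (2) follows from Claims 4 and 5.

For (1), extend $\mathcal K_\triangle$ by the inclusions $\mathsf G_{c'}\sqsubseteq\exists r^-.\mathsf L'_{c,c'}$ for $c\ne c'$, and add the conjuncts $\mathsf L'_{c,c'}$ to each $D_{c,t}$. In a 1-minimal model, $\mathsf G_c\subseteq\mathsf L'_{c,c'}$. By Lemma 1(3), each $x\in\mathsf G_c$ is then the only $r$-predecessor in $\mathsf G_c$ of some $u\in\mathsf G_{c'}$. Hence $x=f_{c,c'}(u)$. The model is matched, so Claim 4 applies to every $k$-minimal model.

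Conversely, extend the model of Claim 5 by $\mathsf L'_{c,c'}=\mathsf G_c$. Each point has exactly one $r$-predecessor of each other colour. So the new facts survive in any pruning that keeps the $\mathsf G_c$ facts, and the proof of Claim 5 applies. ∎

Since the case $k=1$ is decidable in $\mathcal{ALCIO}^{d\le1}$, the threshold in (1) is exact.

### 5.2 Nested Quantifiers

Di Stefano, Ortiz, and Šimkus (2023) proved that pointwise circumscription is undecidable in $\mathcal{ALCIO}$ without the depth restriction. Anchors give undecidability with neither inverse roles nor nominals.

**Theorem 5.** *For each fixed $k\ge1$, $k$-MinModSat is undecidable for $\mathcal{ALC}$ TBoxes of modal depth four.*

*Proof.* Let $\rho$ range over the roles $h_1,h_2,g_1,g_2$. Let $\pi$ range over the role sequences $h_1g_1$, $g_1h_1$, $h_2g_2$, $g_2h_2$ and $h_1h_2g_1g_2$, and write $\exists\pi$ for the corresponding nested restrictions. For each tile $t$, assert $\mathsf V_t(o_t)$. Take the inclusions
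$$\mathsf A_t\sqsubseteq\mathsf G\sqcap\exists\mathsf{sort}.\top\sqcap\textstyle\bigsqcap_\rho\exists\rho.\top,\qquad\mathsf A_{t'}\sqsubseteq\mathsf{Fit}_{t,i}\ \text{ if }(t,t')\in H_i,\qquad\mathsf G\sqsubseteq\mathsf E_\pi\sqcup\exists\pi.\mathsf E_\pi.$$
Anchor $\mathsf A_t$ to
$$\exists\mathsf{sort}.\mathsf V_t\sqcap\textstyle\bigsqcap_\rho\exists\rho.\mathsf G\sqcap\bigsqcap_\pi\mathsf E_\pi\sqcap\bigsqcap_{i:\,t\notin B_i}\exists h_i.\mathsf{Fit}_{t,i}.$$
The goal is $\mathsf A_{t_0}$. Note that Claim 3 also holds for $k=1$.

In a 1-minimal model, the sets $\mathsf A_t$ partition $\mathsf G$, and $\mathsf G\subseteq\mathsf E_\pi$. The disjunctive inclusions therefore need no edges, so each $\rho$ is a function from $\mathsf G$ to $\mathsf G$. If following $\pi$ from $x\in\mathsf G$ led to another element, we could delete $\mathsf E_\pi(x)$. Hence each $\pi$ is the identity on $\mathsf G$. So $g_i$ is the inverse of $h_i$, and $h_1,h_2$ commute. An instance of the goal thus gives a board.

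Conversely, wrap a rectangle into a torus, with $g_i$ the inverse of $h_i$. Give each point its $\mathsf A_t$ fact, $\mathsf{sort}$-edge and ring, all $\mathsf E_\pi$, and the required $\mathsf G$, $\mathsf{Fit}$ and $\mathsf{Cond}$ facts. A pruning with a scope of size at most $k$ keeps the $\mathsf A_t$ facts, and hence the edges leaving the torus points and the $\mathsf G$ and $\mathsf{Fit}$ facts. It keeps $\mathsf E_\pi(x)$, since both disjuncts at $x$ require this fact. By Claim 3 it keeps everything, so the model is $k$-minimal. ∎

### 5.3 Tuple-Generating Dependencies

A TGD is a rule $\varphi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z)$ between conjunctions of atoms. It is *guarded* if one body atom contains all body variables. Definition 1 applies unchanged to a database and a set of TGDs. Here even the weakest form of minimization is undecidable.

**Theorem 6.** *Assign to each database and finite set of guarded TGDs of arity at most three any class of their models that contains all finite minimal models, and only models from which no single fact can be deleted while preserving modelhood. Then it is undecidable whether a given ground atom holds in some model of the assigned class. In particular, this applies to pointwise minimal models and to $k$-minimal models for every $k$.*

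*Proof.* Inclusions (1)–(4) of Section 3 are guarded TGDs. Take them with their assertions, and add the following guarded rules for $i\in\{1,2\}$:

$$
\begin{gathered}
\mathsf{Node}(x)\to\exists z\,g(x,z),\qquad\mathsf{Node}(x)\to\exists y,z\,\mathsf D_i(x,y,z),\\
\mathsf D_i(x,y,z)\wedge h_i(x,y)\wedge h_{3-i}(y,z)\wedge g(x,z)\to\mathsf C_i(x),\\
\mathsf C_1(x)\wedge\mathsf C_2(x)\to\mathsf{Test}(x),\qquad\mathsf{Ok}(x)\wedge\mathsf T_{t_0}(x)\to\mathsf{Goal}(x).
\end{gathered}
$$

Suppose that $\mathsf{Goal}(a)$ holds in a model from which no single fact can be deleted. The proof of Lemma 1 deletes only single facts, so the first paragraph of the proof of Claim 2 applies. In the same way, $g$ is functional, and $\mathsf{Test}(x)$ implies $h_1(h_2(x))=g(x)=h_2(h_1(x))$. We obtain a board.

Conversely, wrap a rectangle into a torus of $\mathsf{Node}$ elements with origin $a$. Give each cell its $\mathsf{tile}$-edge, its diagonal $g$-edge, and the two $\mathsf D_i$ facts describing its triangles. Add the database and close under the rules without existential quantifiers. In this finite model, every cell is reachable from $a$ and every existential requirement has exactly one witness. So the model is minimal. It contains $\mathsf{Goal}(a)$, by induction from the corner opposite to $a$. ∎

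## 6 Conclusion

Whether pointwise minimization can be extended to several points depends on inverse roles. For depth-one TBoxes from $\mathcal{EL}$ to $\mathcal{ALCO}$, it is the first level of an infinite, strict hierarchy of decidable approximations, all within $\mathsf{N2Exp}$. From $\mathcal{ELI}$ to $\mathcal{ALCIO}$, it is the only decidable level. Allowing all finite changes is undecidable already in $\mathcal{EL}$. For guarded TGDs of arity three, deleting a single fact is enough to cause undecidability.

Each finite level remains an approximation: as the rings of Section 4.2 show, a circular justification survives if it involves more than $k$ elements. We leave open the decidability of $k$-MinModSat for $\mathcal{EL}$ TBoxes with nested quantifiers, and its extension to circumscription patterns with varying predicates.
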